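\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimax Wasserstein Rates for Reverse Markov Engression\\ without Stability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Xu and Zhu proved that Engression learns a $\beta$-H\"older generator with $p$ covariates and $d$ noise variables with excess energy risk $n^{-\beta/(2\beta+p+d)}$, up to logarithms. Their bound for Reverse Markov Engression also involves the response dimension $q$ and needs smooth, stable reverse transitions. We show that, with a suitable forward process, Reverse Markov Engression converges faster and in a stronger metric, with no assumption on the reverse transitions. For $\beta\ge1$ and Gaussian or uniform noise, its expected $1$-Wasserstein error is at most $n^{-\beta/\{2\beta+p+(d-2)_+\}}$ up to logarithms, which is minimax when $q\ge d$ or $d\le2$. For $\beta\le1$ it is minimax up to logarithms in all dimensions. Each step minimizes a size-penalized energy loss over sparse ReLU networks. Two noise draws per observation suffice, the networks carry no smoothness constraint, and neither $\beta$ nor $d$ has to be known.
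\end{abstract}

\section{Introduction}
Engression \citep{SM} fits a conditional generator $Y=g(X,\eps)$ by minimizing the energy loss. Its Reverse Markov extension \citep{SMZ} degrades the response in several steps and undoes each step with a separate fit.

\citet{HXZ} analysed both methods with ReLU networks. For $X\in\R^p$, $\eps\in\R^d$, $Y\in\R^q$ and a $\beta$-H\"older generator, their Theorem~1 bounds the expected Energy Distance $\D$ by the square root of
\begin{equation}\label{old}
n^{-\beta/(2\beta+p+d)}.
\end{equation}
We omit logarithmic factors when discussing rates. Their Theorem~2 treats the multi-step method. It has $p+q+d$ in place of $p+d$, and it assumes that every true reverse transition has a H\"older generator and is stable in the Energy Distance (their Conditions~5 and~7). They stress that a small Energy Distance does not give a comparably small Wasserstein distance, since the inequality $\D^2\le2W_1$ cannot be reversed.

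Later analyses concern the single-step method. \citet{CGS} extend \eqref{old} to compositional generators, and \citet{TLX} sharpen it by localization. Fast rates are also known under assumptions on the conditional law, namely a Lipschitz distribution function for scalar responses \citep{CFG} or, for a local polynomial estimator, a characteristic function that is smooth in the covariate \citep{KTG}. A H\"older generator guarantees neither property, because its law may have atoms and folds. Minimax Wasserstein rates for conditional laws have been studied with other estimators \citep{TLY,TY,PMK}.

This paper shows that energy-score training can attain the optimal Wasserstein rate. There are two obstacles. A fitted chain visits states that were rare in training, where an unconstrained network may do anything. Moreover, the reverse transitions of a smooth generator are irregular at fine scales, so the usual approximation theorems give networks that are too large. We obtain three results.

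First, we give a forward process for which stepwise excess energy risks control the final error in both $W_1$ and $\D$. This chain rule holds for all fitted networks and all target laws on the cube.

Second, we prove that the resulting estimator has a $W_1$ rate polynomially faster than \eqref{old}, and a $\D^2$ rate that is at least as fast as the $W_1$ rate. A lower bound shows that the $W_1$ rate is minimax if $\beta\le1$, $q\ge d$ or $d\le2$. The estimator adapts to the smoothness, the noise dimension and the intrinsic dimension of the covariates.

Third, we extend the analysis to any generator class of polynomial metric entropy. In particular, for $\beta_s\ge1$ we improve the rate of Theorem~2 of \citet{HXZ} without their Condition~7.

Several ideas are borrowed. Weighting the error at each noise level by that level, with a separate network for each level, is due to \citet{OAS} for diffusion models; \citet{TLY} treat the conditional case. \citet{CKKL} smooth a singular generator to obtain Hellinger bounds, and \citet{TPS} learn a conditional law through binary splits with neural networks. Our telescoping identity is of the kind used by \citet{KL}, and our stepwise loss is a proper composite loss in the sense of \citet{RW}. The lower bound uses standard perturbations, as in \citet{NB}.

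\section{Engression and Reverse Markov Learning Frameworks}
We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\in[0,1]^p\times[0,1]^q$. Other bounded ranges reduce to this one by rescaling. Let $P^*(\cdot\mid x)$ be the law of $Y$ given $X=x$. Reverse Markov learning simulates a forward path $Y^0,\dots,Y^S$ from each response. With $Z_i^s=(X_i,Y_i^s)$ and $m\ge2$ independent noise draws $\xi_{ij}$ per observation, step $s$ is fitted with the energy loss
\begin{equation}\label{loss}
\hat{\mathcal L}_s(g)=\frac1n\sum_{i=1}^n\Big\{\frac1m\sum_{j}\|Y_i^{s-1}-g(Z_i^s,\xi_{ij})\|
-\frac1{2m(m-1)}\sum_{j\ne j'}\|g(Z_i^s,\xi_{ij})-g(Z_i^s,\xi_{ij'})\|\Big\}.
\end{equation}
The forward process, the noise law and the generator class are left to the user. We choose them as follows.

The forward process alternates diffusion and pooling on $\mathbb Z^q$. Put $J=\lceil\log_2n\rceil$ and
\[
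Y^0_l=\lfloor2^JY_l+U_{l1}+\dots+U_{lJ}\rfloor,\qquad l=1,\dots,q,
\]
with independent $U_{li}$ uniform on $[0,1)$. A \emph{diffusion step} adds an independent Bernoulli$(1/2)$ variable to one coordinate. A \emph{pooling step} replaces one coordinate $z_l$ by $\lfloor z_l/2\rfloor$. In each of the rounds $j=J,J-1,\dots,1$, every coordinate in turn undergoes $J$ diffusion steps and then one pooling step. The state then lies in $\{0,\dots,J\}^q$. A last round, numbered $j=0$, pools every coordinate $\lceil\log_2(J+1)\rceil$ times. Thus $Y^S=0$ and $S=O(q\log^2n)$. We set $\sigma_s=2^{-j}$ for a step $s$ in round $j$.

Let $e_s$ be the unit vector of the coordinate changed at step $s$. Each state has two possible predecessors:
\[
Y^{s-1}=A_s(Y^s)+\zeta_se_s,\qquad\zeta_s\in\{0,1\}.
\]
Here $A_s(z)=z-e_s$ for a diffusion step, and $A_s$ doubles the coordinate concerned for a pooling step. We use generators with additive scalar noise,
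\begin{equation}\label{gen}
g_{s,f}(x,z,\xi)=A_s(z)+\{f(x,z)+\xi\}e_s,\qquad 0\le f\le1,
\end{equation}
where $\xi$ has density $4^{|t|}\log2$ on $[-1/2,1/2]$. This density is chosen so that the population minimizer of the energy loss, once rounded, selects each predecessor with exactly the right probability (Lemma~\ref{oracle}).

Given fitted functions $\hat f_s$ and a covariate value $x$, start from $\tilde Y^S=0$. For $s=S,\dots,1$, let $\tilde Y^{s-1}$ be the integer point nearest to $g_{s,\hat f_s}(x,\tilde Y^s,\xi_s)$, with fresh noise $\xi_s$. The estimator $\hat P(\cdot\mid x)$ is the law of $2^{-J}\tilde Y^0$.

\section{Model Architectures and Theoretical Results}
For independent $U,U'\sim P$ and $V,V'\sim Q$, let $\D^2(P,Q)=2\E\|U-V\|-\E\|U-U'\|-\E\|V-V'\|$. Let $W_1(P,Q)$ be the supremum of $\int v\,d(P-Q)$ over $1$-Lipschitz $v$. The test function $v(y)=(\E\|y-V\|-\E\|y-U\|)/2$ shows that $\D^2\le2W_1$. Our two risks are
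\[
\mathcal R_W(\hat P)=\E\,W_1\{\hat P(\cdot\mid X),P^*(\cdot\mid X)\},\qquad
\mathcal R_E(\hat P)=\E\,\D^2\{\hat P(\cdot\mid X),P^*(\cdot\mid X)\},
\]
averaged over all training randomness and a new covariate $X$. The quantity bounded in the theorems of \citet{HXZ} is at most $\mathcal R_E^{1/2}$.

\subsection{H\"older generators and ReLU networks}
Let $\mathcal H^\beta(\Omega,B)$ be the H\"older ball. If $r$ is the largest integer strictly below $\beta$, its members have derivatives up to order $r$ bounded by $B$, and those of order $r$ are $(\beta-r)$-H\"older with constant $B$. We take $B\ge1$.

Let $\F(N,H)$ consist of the ReLU networks with $H$ hidden layers of width $N$ and at most $N$ nonzero parameters, all in $[-1,1]$, as in \citet{SH}. Their input is $(x,2^{-J-1}z)$, and their output is clipped to $[0,1]$.

\begin{condition}\label{c1}
The response is $Y=g^*(X,\eps)\in[0,1]^q$. The noise $\eps$ is independent of $X$, has sub-exponential coordinates and takes values in $\Omega_\eps=\R^d$ or $[0,1]^d$. For some $0<p_0\le p$ and $C_0$, the support of $X$ is covered by at most $C_0h^{-p_0}$ cubes of side $h$, for all $0<h\le1$.
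\end{condition}

\begin{condition}\label{c2}
Every coordinate of $g^*$ lies in $\mathcal H^\beta([0,1]^p\times\Omega_\eps,B)$. If $\beta>1$, then $\eps$ is either uniform on $[0,1]^d$ or has a bounded density on $\R^d$ whose derivatives of each order are bounded.
\end{condition}

\begin{condition}\label{c3}
For each $s$, the function $\hat f_s$ minimizes $\hat{\mathcal L}_s(g_{s,f})+NH(\log n)^2/n$ over $1\le N,H\le n$ and $f\in\F(N,H)$.
\end{condition}

\begin{remark}
One can always take $p_0=p$, so the design is arbitrary. The response needs no density, and $g^*$ needs no injectivity or rank condition. Apart from the choice of domains, the only addition to Conditions~1 and~2 of \citet{HXZ} is the requirement on the noise when $\beta>1$. Gaussian noise satisfies it, and Theorem~\ref{general} covers the remaining noise laws.
\end{remark}

Put $b=\beta\wedge1$. Let $d_*=d$ if $\beta>1$, and $d_*=\min(q,d/\beta)$ if $\beta\le1$. Define
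\[
a_W=\frac{\beta}{2\beta+p_0+b(d_*-2)_+},\qquad
a_E=\min\Big\{\frac{2\beta}{2\beta+p_0},\ \frac{2\beta-b}{2\beta+p_0+b(d_*-2)},\ \frac{\beta}{p_0+bd_*}\Big\}.
\]

\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c3}, for all $n\ge3$ and $m\ge2$,
\[
\mathcal R_W(\hat P)\le Cn^{-a_W}(\log n)^C,\qquad\mathcal R_E(\hat P)\le Cn^{-a_E}(\log n)^C.
\]
The constant $C$ depends only on $\beta,B,p,q,d,p_0,C_0$ and the law of $\eps$.
\end{theorem}

\begin{remark}
Since $b(d_*-2)_+<d$, we always have $a_W>\beta/(2\beta+p+d)$. The first bound alone therefore improves both the exponent and the metric in \eqref{old}. For the second,
\[
a_E\ge\min\Big\{\frac{\beta}{p+d},\frac{2\beta}{2\beta+p+d}\Big\}>\frac{\beta}{\beta+p+d}.
\]
The last exponent results from balancing the uniform approximation error $N^{-\beta/(p+d)}$ of a single network against a fully localized estimation error $N/n$. For example, if $p_0=p=d=3$ and $\beta=2$, the exponent in \eqref{old} is $1/5$, whereas $a_W=1/4$ and $a_E=1/3$. The penalty serves only for adaptation. The proof applies equally to the unpenalized minimizer over the class $\F(N,H)$ supplied by Lemma~\ref{approx}.
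\end{remark}

\begin{theorem}\label{lower}
Let $X$ be uniform on $[0,1]^p$, so that $p_0=p$, and let $\eps$ be uniform on $[0,1]^d$ or standard Gaussian. Suppose that $\beta\le1$, or $q\ge d$, or $d\le2$. Then for some $c>0$ and all large $n$,
\[
\inf_{\tilde P}\sup_{g^*}\mathcal R_W(\tilde P)\ge c\,n^{-a_W}(\log n)^{-2}.
\]
The infimum is over all estimators, and the supremum is over generators satisfying Conditions \ref{c1} and \ref{c2}.
\end{theorem}

\subsection{General generator classes and the stability condition}
For other models we replace the networks by finite classes built from the model. Fix a known noise law, and put $\varrho(g,g')=\sup_x\{\E\|g(x,\eps)-g'(x,\eps)\|^2\}^{1/2}$.

\begin{condition}\label{c4}
The true generator belongs to a known class $\mathcal M$ of $[0,1]^q$-valued generators. For some $\gamma,C_1>0$ and all small $\delta$, this class has a $\delta$-net $\mathcal M_\delta$ for $\varrho$ with $\log|\mathcal M_\delta|\le C_1\delta^{-\gamma}\log^{C_1}(1/\delta)$.
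\end{condition}

Let $\pi_{s,g}(x,z)$ be the probability of $\zeta_s=1$ given $X=x$ and $Y^s=z$ when $g$ generates the response, with value $1/2$ at states of probability zero. Let $\lambda(a)=\Prob(a+\xi>1/2)$, an increasing bijection of $[0,1]$.

\begin{theorem}\label{general}
Assume Condition~\ref{c4}, and put $\delta_s=(\sigma_s^2/n)^{1/(2+\gamma)}$. Let $\hat f_s$ minimize $\hat{\mathcal L}_s(g_{s,f})$ over $f\in\{\lambda^{-1}\circ\pi_{s,g}:g\in\mathcal M_{\delta_s}\}$. For all large $n$ and all $m\ge2$,
\[
\mathcal R_W(\hat P)\le Cn^{-1/(2+\gamma)}(\log n)^C,\qquad
\mathcal R_E(\hat P)\le Cn^{-\min\{1/\gamma,\,2/(2+\gamma)\}}(\log n)^C,
\]
where $C$ depends only on $q,\gamma,C_1$.
\end{theorem}

\begin{remark}
For a H\"older generator with any sub-exponential noise, truncate the noise at a multiple of $\log(1/\delta)$ and use the classical entropy bound for H\"older balls. This gives Condition~\ref{c4} with $\gamma=(p+d)/\beta$. Hence \eqref{old} holds for $W_1$, and $\D^2$ converges strictly faster.

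Now suppose that the target is generated by a chain of fixed length satisfying Conditions~4 and~5 of \citet{HXZ}, with cubes as covariate and state spaces and smoothness indices $\beta_s\ge1$. Its generators are Lipschitz in the state, say with constant $L$. Replace each by a member of its class within $\varrho$-distance $\delta$, the supremum now including the state. Run both chains with the same reference draw and the same noise. If their $L^2$ distance is $u$ before a step, it is at most $Lu+\delta$ after it. So Condition~\ref{c4} holds with $\gamma=(p+q+d)/\min_s\beta_s$. Their Theorem~2 bounds $\E\D$ with exponent $1/\{2(2+\gamma)\}$ under their Condition~7. Theorem~\ref{general} gives the larger exponent $\min\{1/(2\gamma),1/(2+\gamma)\}$ without it. Their chain serves here as the model, while training uses the forward process of Section~2.
\end{remark}

\section{Conclusion and discussion}
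Splitting the generation into steps lets the energy loss work at one scale at a time, with a network size suited to that scale. This yields minimax Wasserstein rates with two noise draws and no stability assumption.

The results have three limitations. They concern one forward process with rounding between steps, and do not cover arbitrary forward processes or the single-step estimator. We do not claim that $a_E$ is minimax, nor that $a_W$ is minimax when $\beta>1$ and $d>\max(q,2)$. Finally, like \citet{HXZ}, we analyse global minimizers and not a training algorithm.

\appendix
\section*{Supplementary Material}
We write $u\lesssim v$ for $u\le C(\log n)^Cv$. Constants may change from line to line, and we may assume that $n$ is large. Let $p_s(z\mid x)=\Prob(Y^s=z\mid X=x)$, and let $z^{(i)}=A_s(z)+ie_s$, $i=0,1$, be the predecessors of $z$ at step $s$. Both kinds of step send the two predecessors to $z$ with equal probability. With the convention $0/0=1/2$, the true reverse probability is therefore
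\begin{equation}\label{ratio}
\pi_s(x,z)=\frac{p_{s-1}(z^{(1)}\mid x)}{p_{s-1}(z^{(0)}\mid x)+p_{s-1}(z^{(1)}\mid x)}.
\end{equation}
The fitted chain uses $\hat\pi_s=\lambda\circ\hat f_s$ instead. Define
\[
\tau_s^2(f)=\E\{\lambda(f(X,Y^s))-\pi_s(X,Y^s)\}^2\le1 .
\]

\section{The chain rule and the stepwise error}
\begin{lemma}\label{chain}
For all measurable $\hat f_s$ with values in $[0,1]$,
\begin{align*}
\E_XW_1\{\hat P(\cdot\mid X),P^*(\cdot\mid X)\}&\le CJ\Big\{n^{-1}+\sum_s\sigma_s\tau_s(\hat f_s)\Big\},\\
\big[\E_X\D^2\{\hat P(\cdot\mid X),P^*(\cdot\mid X)\}\big]^{1/2}&\le CJ^{1/2}\Big\{n^{-1/2}+\sum_s\sigma_s^{1/2}\tau_s(\hat f_s)\Big\}.
\end{align*}
\end{lemma}
\begin{proof}
Fix $x$. Let $\mu_s$ be the law of the rescaled output when the fitted steps $s,\dots,1$ are run from a state with the true law $p_s(\cdot\mid x)$. Then $\mu_S=\hat P(\cdot\mid x)$. Also $\mu_0$ is the conditional law of $2^{-J}Y^0$, and $\|2^{-J}Y^0-Y\|\le CJ/n$. The true reverse kernel maps $p_s$ to $p_{s-1}$, so
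\[
\mu_s-\mu_{s-1}=\sum_zp_s(z\mid x)\{\hat\pi_s(x,z)-\pi_s(x,z)\}(\nu_{z,1}-\nu_{z,0}),
\]
where $\nu_{z,i}$ is the output law of the remaining fitted steps started at $z^{(i)}$.

The output is an affine function of the binary choices along the reverse path. In round $j\ge1$ each coordinate has $J+1$ choices, each with coefficient $2^{-j}$. In round $0$ the coefficients for each coordinate sum to at most $2(J+1)$. Hence $\nu_{z,0}$ and $\nu_{z,1}$ are supported on a common set of diameter at most $CJ\sigma_s$, whatever the fitted functions are. Their $W_1$ and $\D^2$ distances are thus at most $CJ\sigma_s$.

Both $W_1$ and $\D$ come from norms on signed measures of mass zero; see \citet{SSGF} for $\D$. The triangle inequality, followed by the inequalities of Jensen and Minkowski, completes the proof.
\end{proof}

\begin{lemma}\label{oracle}
Let $f^*=\lambda^{-1}\circ\pi_s$. The population energy loss of $g_{s,f}$ exceeds that of $g_{s,f^*}$ by an amount between $c\tau_s^2(f)$ and $C\tau_s^2(f)$.

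Consider at most $n^2$ classes $\F_k$ of $[0,1]$-valued functions, each with a uniform $n^{-1}$-net of cardinality at most $e^{v_k}$. Let $\mathrm{pen}_k\ge C_2(v_k+\log n)/n$ for a sufficiently large absolute constant $C_2$. A minimizer $\hat f$ of $\hat{\mathcal L}_s(g_{s,f})+\mathrm{pen}_k$ over $k$ and $f\in\F_k$ satisfies
\[
\E\tau_s^2(\hat f)\le C\min_k\Big\{\inf_{f\in\F_k}\tau_s^2(f)+\mathrm{pen}_k\Big\}.
\]
\end{lemma}
\begin{proof}
For the generators \eqref{gen}, the second term of \eqref{loss} does not depend on $f$. Given $(X,Y^s)$, with $f=a$ and $\pi_s=\pi$, the first has mean
\[
r(a)=(1-\pi)\E|a+\xi|+\pi\E|1-a-\xi|.
\]
Put $\psi(a)=\Prob(|\xi|\le a)=\min(4^a-1,1)$. Direct integration gives $\lambda(a)=1-4^{-a}$ for $a\le1/2$ and $\lambda(a)=4^{a-1}$ for $a\ge1/2$. In both cases $\lambda(a)=\psi(a)/\{\psi(a)+\psi(1-a)\}$. Therefore
\[
r'(a)=(1-\pi)\psi(a)-\pi\psi(1-a)=\{\psi(a)+\psi(1-a)\}\{\lambda(a)-\pi\}.
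\]
The first factor lies in $[1,2]$, and $\log2\le\lambda'\le\log4$. Integration from $\lambda^{-1}(\pi)$ to $a$ proves the first claim.

Let $\Delta_f$ be the difference between the losses of $f$ and $f^*$ on one observation with its $m$ draws, and let $\bar\Delta_f$ be its sample mean. The loss is $1$-Lipschitz in the value of $f$, so $|\Delta_f|\le1$ and $\E\Delta_f^2\le C\E\Delta_f$. By Bernstein's inequality and a union bound over the nets, with probability at least $1-1/n$,
\[
|\bar\Delta_f-\E\Delta_f|\le\tfrac12\E\Delta_f+\mathrm{pen}_k\qquad\text{for all }k\text{ and }f\in\F_k .
\]
On this event the population excess loss of $\hat f$ is at most $3\E\Delta_f+4\,\mathrm{pen}_k$ for every $f\in\F_k$. The complement contributes at most $1/n$.
\end{proof}

\section{Smoothing by the forward process}
If $U$ is uniform on $[0,1)$ and $V$ is an independent fair bit, then $(U+V)/2$ is uniform on $[0,1)$. By induction over the rounds, the $l$th coordinate of $Y^{s-1}$ has the form
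\[
\big\lfloor(2^{j_l}Y_l+U_1+\dots+U_J+V_l)/M_l\big\rfloor .
\]
Here the $U_i$ are independent uniforms, $V_l$ is an independent sum of at most $J$ fair bits, $2^{-j_l}\in\{\sigma_s,2\sigma_s\}$, and $M_l\le2(J+1)$ is a power of two. The coordinates are independent given $Y$, so
\begin{equation}\label{kernel}
w(z\mid y):=\Prob(Y^{s-1}=z\mid Y=y)=\prod_{l=1}^q\omega_l(2^{j_l}y_l-M_lz_l),
\end{equation}
where $\omega_l(t)=\Prob(0\le t+U_1+\dots+U_J+V_l<M_l)$. We use this formula for all $y\in\R^q$. The function $\omega_l$ vanishes outside $[-2J,M_l]$. The derivative of a convolution with the uniform density is a first difference, and hence
\begin{equation}\label{deriv}
\|\omega_l^{(k)}\|_\infty\le2^k,\qquad0\le k\le J-1 .
\end{equation}

\begin{lemma}\label{hell}
(i) For any random vectors $V,V'$ in $\R^q$,
\[
\sum_z\big\{\sqrt{\E w(z\mid V)}-\sqrt{\E w(z\mid V')}\big\}^2\lesssim\E\|V-V'\|^2/\sigma_s^2 .
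\]
(ii) Let $\bar\pi$ be the ratio \eqref{ratio} formed from any nonnegative function $\bar p$ in place of $p_{s-1}$. Then
\[
\tau_s^2(\lambda^{-1}\circ\bar\pi)\le32\,\E_X\sum_z\big\{\sqrt{p_{s-1}(z\mid X)}-\sqrt{\bar p(z\mid X)}\big\}^2,
\]
where $z$ ranges over the at most $Cn^q$ predecessors of possible values of $Y^s$.
\end{lemma}
\begin{proof}
By \eqref{deriv}, $0\le\omega_l(t)+\omega_l'(t)u+2u^2$ for all $u$, so $(\omega_l')^2\le8\omega_l$. Thus $\sqrt{w(z\mid\cdot)}$ is $C/\sigma_s$-Lipschitz. For each $y$, at most $(CJ)^q$ states have $w(z\mid y)>0$. This proves (i) for deterministic $V,V'$. The general case follows from the triangle inequality in $L^2$.

For (ii), let $u$ and $\bar u$ in $\R^2$ hold the square roots of $p_{s-1}$ and $\bar p$ at the two predecessors of a state $z$. Then $|\pi_s-\bar\pi|\le2\big\|u/\|u\|-\bar u/\|\bar u\|\big\|\le4\|u-\bar u\|/\|u\|$, and the final bound is trivial if $\bar u=0$. Now use $p_s(z\mid x)\le\|u\|^2$ and the fact that each point precedes at most two states.
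\end{proof}

\section{Network approximation}
We build Boolean circuits and then convert them to networks. A computation has \emph{cost} $N$ if it is performed by a circuit of fan-in two with $\lesssim N$ gates and depth $\lesssim1$. Arithmetic and logarithms on numbers with $\lesssim1$ bits have cost $1$. Adding $N$ such numbers has cost $N$. So does reading from a table that holds $N$ such numbers, by comparing the input with all keys in parallel.

The next lemma replaces quadrature, which would be too expensive at fine scales.

\begin{lemma}\label{integral}
Fix $\eta,c_1>0$ and a semialgebraic map $\Phi:(-1,1)^\ell\times(0,1)^d\to[-1,1]^r$ defined over $\mathbb Q$. There is an integer $k$ with the following property. If $\|F\|_{C^k([-1,1]^r)}\lesssim1$, then $\int_{(0,1)^d}F(\Phi(\theta,t))\,dt$ can be computed within $n^{-c_1}$, for all inputs $\theta$ with $O(\log n)$ bits, at cost $n^\eta$.
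\end{lemma}
\begin{proof}
We use the cellular form of the Yomdin--Gromov lemma \citep{BN}. Let $\Psi$ be a bounded semialgebraic map on an open cube, and let $k\ge1$. The cube is covered by the images of finitely many semialgebraic $C^k$ maps $\phi$, each defined on a product of copies of $(0,1)$ and $\{0\}$, such that $\phi$ and $\Psi\circ\phi$ have bounded derivatives up to order $k$. Moreover, the $i$th coordinate of $\phi$ depends only on the first $i$ variables and is strictly increasing in the $i$th. If $\Psi$ is defined over $\mathbb Q$, the maps can be taken over $\mathbb Q$ too. Indeed, the existence of such maps with given degrees is a first-order statement, which transfers to the real algebraic numbers.

Consider first the integral of $F(\Psi(\vartheta,t))$ over one variable $t\in(0,1)$. Write $\phi(u,v)=(\phi_1(u),\phi_2(u,v))$ with $v$ scalar. The map $\phi_1$ is injective. For fixed $\vartheta$, each image therefore meets the line of integration in an interval, a point or the empty set. Order the maps, and remove from each interval the earlier ones. Up to finitely many points, this partitions $(0,1)$ into a bounded number of intervals $\phi_2(u,(v_-,v_+))$, where $u,v_-,v_+$ are semialgebraic functions of $\vartheta$. Set them to zero when the interval is absent. By substitution, the integral over one interval is
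\[
F_\phi(u,v_+)-F_\phi(u,v_-),\qquad F_\phi(u,v)=\int_0^vF(\Psi(\phi(u,v')))\,\partial_{v}\phi_2(u,v')\,dv'.
\]
The derivatives of $F_\phi$ up to order $k-1$ are bounded by $C\|F\|_{C^k}$, so $F_\phi$ extends to the closed cube as a $C^{k-2}$ function. The integral is thus again a finite sum of smooth functions composed with bounded semialgebraic maps.

After $d$ such steps, the original integral is a sum of a bounded number of terms $\tilde F(\tilde\Psi(\theta))$. Each $\tilde F$ has at most $\ell+d$ arguments and $C^{k-2d}$ norm $\lesssim1$. Each $\tilde\Psi$ is defined over $\mathbb Q$ and does not depend on $n$ or $F$. By quantifier elimination, comparing a coordinate of $\tilde\Psi(\theta)$ with a dyadic number amounts to finding the signs of fixed integer polynomials. Bisection therefore gives $O(\log n)$ bits of $\tilde\Psi(\theta)$ at cost $1$. Finally, tabulate the Taylor polynomials of $\tilde F$ on a grid of mesh $n^{-(c_1+1)/(k-2d)}$. For large $k$ the table has at most $Cn^\eta$ entries.
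\end{proof}

\begin{lemma}\label{approx}
Assume Conditions \ref{c1} and \ref{c2}, and fix $c_2,c_3>0$. Let $h\in[n^{-c_2},n^{-c_3}]$ be a power of two with $h^\beta\le\sigma_s$. There is $f\in\F(N,H)$ with
\[
H\lesssim1,\qquad N\lesssim N_s(h):=h^{-p_0}(\sigma_s\vee h^b)^{-d_*},\qquad\tau_s^2(f)\lesssim h^{2\beta}/\sigma_s^2+1/n .
\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_s$.

\emph{Step 1: reading the input.} Choose an integer $t=O(\log n)$ with $2^{-tb}\le h^\beta$. For a shift $u\in(0,2^{-t})$, put $\bar x_i=2^{-t}\lfloor2^t(x_i-u)_+\rfloor$. The bits of $\bar x$ are obtained by repeated thresholding and doubling. Replace the thresholds by ramps of slope polynomial in $n$. The result is exact unless some $x_i-u$ is within $2^{-t}/n$ of $2^{-t}\mathbb Z$. By averaging over $u$, some shift makes the probability of this event at most $2p/n$. The bits of the integer state are extracted exactly in the same way. A polynomial slope needs $O(\log n)$ doubling layers with weights in $[-1,1]$, so this part has size and depth $\lesssim1$.

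\emph{Step 2: a surrogate for $p_{s-1}$.} Choose an integer $T=O(\log n)$ such that $\Omega_T=\Omega_\eps\cap[-T,T]^d$ has probability at least $1-1/n$. On each dyadic cube of side $h$ in $[0,1]^p\times\Omega_T$, let $\tilde g$ be the Taylor polynomial of $g^*$ at the centre, with coefficients rounded to $O(\log n)$ bits. Then $\|\tilde g(\bar x,\eps)-g^*(x,\eps)\|\le Ch^\beta$. Put
\[
\tilde p(z\mid\bar x)=\E\big[w(z\mid\tilde g(\bar x,\eps))\,1\{\eps\in\Omega_T\}\big].
\]
Lemma~\ref{hell}(i), applied conditionally on $\eps\in\Omega_T$, gives
\begin{equation}\label{surrogate}
\sum_z\big\{\sqrt{p_{s-1}(z\mid x)}-\sqrt{\tilde p(z\mid\bar x)}\big\}^2\lesssim h^{2\beta}/\sigma^2+1/n .
\end{equation}
For $x$ in the support of $X$, the point $\bar x$ lies in one of $Ch^{-p_0}$ dyadic cubes $Q$ of side $h$. Steps 3 and 4 compute $\tilde p$ on these cubes within $n^{-q-1}$ at cost $N_s(h)$.

\emph{Step 3: coarse scales, $h^b\le\sigma$.} Let $x_Q$ be the centre of $Q$. For $\bar x\in Q$, the point $\tilde g(\bar x,\eps)$ is within $C\sigma$ of $g^*(x_Q,\eps)$. The set $g^*(x_Q,\Omega_T)$ is covered by $\lesssim\min(\sigma^{-d/b},\sigma^{-q})\le\sigma^{-d_*}$ cubes of side $\sigma$. Hence $\tilde p(z\mid\cdot)$ vanishes on $Q$ for all but $\lesssim\sigma^{-d_*}$ states $z$.

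Fix one of these states and fix $\eps$. With $y=\tilde g(\bar x,\eps)$, the argument of each $\omega_l$ in \eqref{kernel} is a polynomial in $\bar x$ of bounded degree that varies by at most $C$ over $Q$. Expand $\omega_l$ about the value at $x_Q$ to degree $J-2$. By \eqref{deriv} the remainder is at most $(2C)^{J-1}/(J-1)!$, which is smaller than every fixed power of $1/n$. Multiply over $l$ and integrate over $\eps$. This shows that $\tilde p(z\mid\cdot)$ is within $n^{-q-2}$ on $Q$ of a polynomial of degree at most $CJ$.

That polynomial is bounded by $2$ on $Q$, so its coefficients in the local coordinates of $Q$ are at most $e^{CJ}$. It can thus be stored to the required accuracy with $\lesssim1$ bits. A table of these polynomials, indexed by $(Q,z)$, gives cost $h^{-p_0}\sigma^{-d_*}$.

\emph{Step 4: fine scales, $h^\beta\le\sigma<h^b$.} Here $\beta>1$ and $N_s(h)=h^{-p_0-d}$. Read from a table the coefficients of $\tilde g$ on the $\lesssim h^{-d}$ cubes above $Q$. This has cost $h^{-p_0-d}$. Let $\nu$ be the noise density, with $\nu\equiv1$ in the uniform case. The noise cube with corner $\eps_0$ contributes
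\[
h^d\int_{(0,1)^d}\prod_l\omega_l(P_l(t))\,\nu(\eps_0+ht)\,dt,\qquad
P_l(t)=2^{j_l}\tilde g_l(\bar x,\eps_0+ht)-M_lz_l .
\]
The polynomials $P_l$ have bounded degree, and their coefficients are computed exactly at cost $1$.

Choose powers of two $\Lambda\asymp\log n$ and $\kappa\in[n^{-C},1)$ such that $\Lambda>\max(4J,T+1)$ and all coefficients of $\kappa P_l/\Lambda$ lie in $(-1,1)$. Let $\theta$ list these coefficients together with $\kappa$, $\eps_0/\Lambda$ and $h/\Lambda$. Let $\Phi(\theta,t)$ be the vector $(P(t)/\Lambda,(\eps_0+ht)/\Lambda)$ with coordinates clipped to $[-1,1]$, and set $\Phi=0$ for $\kappa\le0$. As a function of $(\theta,t)$, this map is semialgebraic over $\mathbb Q$ and does not depend on $n$.

The integrand equals $F\circ\Phi$ with $F(u,v)=\prod_l\omega_l(\Lambda u_l)\,\nu(\Lambda v)$. Clipping has no effect, because $\omega_l$ vanishes outside $(-\Lambda,\Lambda)$. By \eqref{deriv}, $\|F\|_{C^k}\lesssim1$ for each fixed $k$. Apply Lemma~\ref{integral} with $\eta=c_3p_0$. Each integral has cost $n^\eta\le h^{-p_0}$, so their sum has cost $h^{-p_0-d}$.

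\emph{Step 5: the network.} Let $\bar p$ be the positive part of the computed value. Since $(\sqrt u-\sqrt v)^2\le|u-v|$, the bound \eqref{surrogate} holds for $\bar p$ when the sum is restricted to the $Cn^q$ states of Lemma~\ref{hell}(ii). Evaluate $\bar p$ at both predecessors, form $\bar\pi$, and compute $\lambda^{-1}(\bar\pi)$ within $1/n$.

On bits, conjunction is $(u+v-1)_+$ and negation is $(1-u)_+$. Carrying values between layers multiplies the size by at most a constant times the depth. The output bits are combined with weights $2^{-i}$. We obtain a ReLU network of the stated size and depth. Lemma~\ref{hell}(ii) bounds its error, and the exceptional event of Step~1 adds at most $2p/n$.
\end{proof}

\section{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{main}]
For $N,H\le n$, the class $\F(N,H)$ has a uniform $n^{-1}$-net on the unit input cube with log-cardinality at most $CNH\log n$ \citep[Lemma~5]{SH}. So Lemma~\ref{oracle} applies to Condition~\ref{c3}. With Lemma~\ref{approx} it gives
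\begin{equation}\label{step}
\E\tau_s^2(\hat f_s)\lesssim h^{2\beta}/\sigma_s^2+N_s(h)/n\qquad\text{whenever }h^\beta\le\sigma_s .
\end{equation}
If the network in Lemma~\ref{approx} has $N>n$, this is trivial because $\tau_s\le1$. Rounding $h$ down to a power of two changes only constants. By Lemma~\ref{chain} and $S\lesssim1$, it suffices to prove for every $s$ that
\[
\sigma_s^2\,\E\tau_s^2(\hat f_s)\lesssim n^{-2a_W},\qquad\sigma_s\,\E\tau_s^2(\hat f_s)\lesssim n^{-a_E}.
\]
Write $\sigma=\sigma_s$.

For the first bound, take $h^\beta=n^{-a_W}$. If $\sigma<h^\beta$, use $\tau_s\le1$. Otherwise apply \eqref{step} and
\[
\frac{\sigma^2N_s(h)}n\le\frac{h^{-p_0}(\sigma\vee h^b)^{2-d_*}}n\le\frac{h^{-p_0-b(d_*-2)_+}}n=h^{2\beta}.
\]

For the second, put $\rho=n^{-a_E}$. If $\sigma<\rho$, again use $\tau_s\le1$. Otherwise take $h=(\sigma\rho)^{1/(2\beta)}$, so that $h^\beta\le\sigma$ and $h^{2\beta}/\sigma=\rho$. It remains to check that $\sigma N_s(h)\le n\rho$. The left side is a constant times a power of $\sigma$ on each side of the point $\sigma=\rho^{b/(2\beta-b)}$, where $\sigma=h^b$. It is therefore enough to check $\sigma=1$, this point, and $\sigma=\rho$. The three conditions are
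\[
\rho^{-(2\beta+p_0)/(2\beta)}\le n,\qquad
\rho^{-\{2\beta+p_0+b(d_*-2)\}/(2\beta-b)}\le n,\qquad
\rho^{-(p_0+bd_*)/\beta}\le n .
\]
They hold by the definition of $a_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
It suffices to treat uniform noise, since composition with the Gaussian distribution function changes H\"older norms by a bounded factor.

We use Assouad's argument \citep[Chapter~2]{T} in the following form. Suppose that models indexed by $\theta\in\{0,1\}^M$ are separated in $\E_XW_1$ by at least $\alpha$ times their Hamming distance. Suppose also that the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the laws of $(X,Y)$, averaged over all pairs of neighbours, is at most $1/(4n)$. Then the average total variation distance between neighbouring sample laws is at most $1/2$. Every estimator of $\theta$ thus has average Hamming error at least $M/4$. Projecting an estimator onto the nearest model shows that the minimax risk is at least $\alpha M/8$.

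Let $G:[0,1]^d\to\R^q$ be a base map, and let $\mathcal K\subset\delta\mathbb Z^q$ have $K$ points, where $h^\beta\le\delta$. Let $\chi$ be a smooth nonnegative function supported in $[-1/8,1/8]^q$ with $\chi(0)=1$, and put $\chi_k(y)=\chi((y-k)/\delta)$. Take $\lfloor1/h\rfloor^p$ disjoint cubes $Q$ of side $h$ in $[0,1]^p$. Each supports a rescaled copy $\varphi_Q$ of a fixed smooth nonnegative bump. With $e=(1,0,\dots,0)$ and a small constant $c_0$, define
\[
g_\theta(x,\eps)=G(\eps)+c_0h^\beta\sum_Q\sum_{k\in\mathcal K}\theta_{Q,k}\,\varphi_Q(x)\,\chi_k(G(\eps))\,e .
\]
In each case below, $\E\chi_k(G(\eps))\ge c/K$ for all $k\in\mathcal K$.

Let $v_0$ be Lipschitz, supported in $(-1/2,1/2)^q$ and equal to $y_1$ on $[-1/4,1/4]^q$. For $x\in Q$, the function $y\mapsto\sum_k(\theta-\theta')_{Q,k}\,\delta\,v_0((y-k)/\delta)$ is $C$-Lipschitz. Its means under $g_\theta$ and $g_{\theta'}$ differ by
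\[
c_0h^\beta\varphi_Q(x)\sum_k(\theta-\theta')_{Q,k}^2\,\E\chi_k(G(\eps)).
\]
Hence $\alpha\ge ch^{\beta+p}/K$ and $\alpha M\ge ch^\beta$. It remains to find how large $h$ can be.

(i) Take $G(\eps)=\eps_1e$, $\delta=1/2$ and $\mathcal K=\{e/2\}$. The perturbation is a diffeomorphism of the segment with derivative $1+O(h^\beta)$. Neighbours have squared Hellinger distance at most $Ch^{p+2\beta}$. This gives the exponent $\beta/(2\beta+p)$ in all cases.

(ii) If $\beta>1$ and $q\ge d$, take $G(\eps)=(\eps,0)$ and $\delta=h$ with $1/h$ an integer. Let $\mathcal K$ be the lattice points in $(0,1)^d\times\{0\}$. Each perturbation is a diffeomorphism of a box of side $h$ with Jacobian $1+O(c_0h^{\beta-1})$. Neighbours have squared Hellinger distance at most $Ch^{p+d+2\beta-2}$. This gives the exponent $\beta/(2\beta+p+d-2)$. In (i) and (ii) the H\"older norm of $g_\theta$ is bounded.

(iii) If $\beta\le1$, take $\delta=h^\beta=2^{-I}$ with $I$ an integer. List the binary digits of the coordinates of $\eps$ as $D_1,D_2,\dots$, so that $D_t$ occupies place $\lceil t/d\rceil$. For $t\le t_0=\lfloor d_*I\rfloor$, put $i(t)=\lceil t/d_*\rceil$. At most $q$ indices share a value of $i(t)$, and we assign distinct coordinate vectors $u_t$ to those that do. Then $\sum_t2^{-i(t)}D_tu_t$ is uniform on $2^{t_0}$ points of $\delta\mathbb Z^q$.

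Define $G$ by replacing each $D_t$ with a continuous piecewise linear $[0,1]$-valued function that differs from it with probability at most $1/(2t_0)$. Its Lipschitz constant can be taken at most $CI2^{t/d}\le CI2^{i(t)/\beta}$. Each term of $G$ then has $\beta$-H\"older norm at most $CI$. The perturbation is uniformly Lipschitz in $G(\eps)$ and $\beta$-H\"older in $x$, so $g_\theta$ has norm at most $CI^2$.

With probability at least $1/2$, the map $G$ equals the original sum. Hence at least a quarter of the $2^{t_0}$ points are atoms of $G$ of mass at least $2^{-t_0}/4$. Let these form $\mathcal K$, so that $K\asymp\delta^{-d_*}$. Changing $\theta_{Q,k}$ affects $Y$ only when $X\in Q$ and $\chi_k(G(\eps))>0$. These events are disjoint, so the average squared Hellinger distance is at most $2/M\le Ch^{p+\beta d_*}$. This gives the exponent $\beta/(p+\beta d_*)$, with $I\asymp\log n$.

Finally, multiply $g_\theta$ by $c(\log n)^{-2}$ and add $1/2$ to every coordinate. The generators now satisfy Conditions \ref{c1} and \ref{c2}. Hellinger distances are unchanged, and $W_1$ is multiplied by the same factor. If $d_*\le2$, case (i) gives $a_W$. Otherwise case (ii) or (iii) does.
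\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Choose $g\in\mathcal M_{\delta_s}$ with $\varrho(g,g^*)\le\delta_s$. Lemma~\ref{hell} gives $\tau_s^2(\lambda^{-1}\circ\pi_{s,g})\lesssim\delta_s^2/\sigma_s^2$. Lemma~\ref{oracle}, applied to a single class, then gives
\[
\E\tau_s^2(\hat f_s)\lesssim\delta_s^2/\sigma_s^2+\delta_s^{-\gamma}/n=2\delta_s^2/\sigma_s^2 .
\]
Thus $\sigma_s\E\tau_s(\hat f_s)\lesssim\delta_s\le n^{-1/(2+\gamma)}$, and
\[
\sigma_s\E\tau_s^2(\hat f_s)\lesssim\min\big\{\sigma_s,\ \sigma_s^{(2-\gamma)/(2+\gamma)}n^{-2/(2+\gamma)}\big\}.
\]
If $\gamma\le2$, the minimum is at most $n^{-2/(2+\gamma)}$. If $\gamma>2$, it is largest where its two terms agree, at $\sigma_s=n^{-1/\gamma}$. Lemma~\ref{chain} completes the proof.
\end{proof}

\end{document}
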